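# Strategic Successive Refinement When the Better Informed Decoder Can Persuade the Other

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder persuades two decoders through a common link and a private link to the first decoder. We ask what it can achieve when the first decoder may, for a fee, commit to disclosing part of its information to the second. No code prevents that decoder from showing its message among independent decoys. We prove that, with enough common rate, block coding asymptotically removes every other option. This yields a single-letter formula for the least distortion of codes that deter disclosure in two regimes: a private message of unbounded but sublinear length, and a positive private rate with a common rate at least the source entropy. We then fix a description $W$ of the source $U$ that has affinely independent posteriors and is meant for the first decoder alone. We find all rate pairs with positive private rate that attain its distortion in every game where decoys do not pay. Unless $W$ is a fair bit, the common link must carry the entire rate $I(U;W)$. For a fair bit, half of it suffices, and half is necessary when $W=U$.

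## I. Introduction

Bayesian persuasion [2] was extended to rate-limited block coding by Le Treust and Tomala [3]. Bou Rouphael and Le Treust [1] study it on the successive refinement network, where decoder $\mathcal D_1$ sees everything that decoder $\mathcal D_2$ sees, and more. This makes $\mathcal D_1$ a potential persuader. A lead investor who is briefed privately on many projects, for instance, may wish to influence the other investors. Can the encoder inform $\mathcal D_1$ without enabling it to persuade $\mathcal D_2$, and at what rates?

The closest models have several successive persuaders. Li and Norman [4] and Arieli, Babichenko and Sandomirskiy [5] solve one-shot games, in which a follower may use any garbling of what it knows. Block coding with a committing relay is studied in [6], where the relay controls the only link into the decoder. Non-strategic leaks of private signals are considered in [7], cooperating decoders in [8], and an informed helper of an eavesdropper in [9].

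In this paper, we show that the code itself can restrict the second persuader. Theorem 1 identifies the disclosures that survive every code, which we call *line-ups*. Theorem 2 gives the exact rates needed to exclude all others, for private descriptions with affinely independent posteriors. Its answer differs sharply from [1]: information meant only for $\mathcal D_1$ must travel, encrypted, on the common link. The one exception is a fair bit. Its converse rests on a structure result, Lemma 4: a balanced random sign vector whose self-couplings have no odd correlations consists essentially of opposite pairs.

Several tools are borrowed. Hiding a codeword in a short public list is due to Schieler and Cuff [10], and lists of independent fictitious types serve another purpose in [11]. Line-ups are indexed by Kingman's simplex [12]. We also use soft covering in divergence [13], Marton's inequality [14], random pinning [15], and the Fourier expansion of noisy parity tests [16].

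### A. Notations

We write $[n]=\{1,\dots,n\}$ and $\Delta(\mathcal U)$ for the probability simplex. The norm $\|\cdot\|$ is the $\ell_1$ norm, logarithms are binary, and $h_2$ is the binary entropy. The index $T$ is uniform on $[n]$ and independent of everything else.

## II. System Model

The source is i.i.d., with a fully supported law $\mathcal P_U$ on a finite set. As in [1], the action sets $\mathcal V_1,\mathcal V_2$ are finite and the distortions are $d_e(u,v_1,v_2)$, $d_1(u,v_1)$ and $d_2(u,v_2)$. We assume that the vectors $d_2(\cdot,v_2)$ are distinct. The set of optimal actions of $\mathcal D_i$ at a belief $x\in\Delta(\mathcal U)$ is $V_i^\star(x)$.

**Definition 1.** An encoding is a map $\sigma:\mathcal U^n\to\Delta([2^{\lfloor nR_1\rfloor}]\times[2^{\lfloor nR_2\rfloor}])$. Decoder $\mathcal D_1$ observes $(M_1,M_2)$ and $\mathcal D_2$ observes $M_2$. Their beliefs about $U_t$ are
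$$X_t=\mathcal P_{U_t|M_1M_2},\qquad \bar X_t=\mathbb E[X_t|M_2].$$
We denote by $J^n(\sigma)$ the maximum of $\mathbb E[d_e(U_T,V_{1,T},V_{2,T})]$ over the best responses of both decoders.

**Definition 2.** A *stake* is a per-letter reward $b(u,v_2)$ for $\mathcal D_1$. The encoder knows that it belongs to a finite set $\mathcal B$. Let $f_b^+(x)$ and $f_b^-(x)$ be the maximum and minimum of $\sum_ux(u)b(u,v_2)$ over $v_2\in V_2^\star(x)$. A *disclosure* is any random variable $L$ that is conditionally independent of $U^n$ given $(M_1,M_2)$. The gain from disclosure is
$$G^n(\sigma)=\max_{b\in\mathcal B}\ \sup_L\ \mathbb E\Big[f_b^+\big(\mathbb E[X_T|M_2,L,T]\big)-f_b^-(\bar X_T)\Big].$$

Ties are thus resolved against the encoder. A *game* consists of the action sets, the distortions and $\mathcal B$. For a per-letter fee $c>0$, it proceeds as follows.

- The encoder announces $\sigma$.
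- Decoder $\mathcal D_1$ stays silent, or pays $c$ and announces a disclosure rule.
- The source and the messages are drawn. Decoder $\mathcal D_2$ also observes $L$, if there is one.
- Both decoders play best responses.

We study the least distortion of an encoding that deters disclosure, with $\inf\emptyset=+\infty$:
$$D_c^n(R_1,R_2)=\inf\{J^n(\sigma):G^n(\sigma)<c\}.$$
The problem of [1] is the case $\mathcal B=\{0\}$.

**Lemma 1.** Repeating $\sigma$ independently on several blocks respects the rates, preserves $J^n$, and does not increase $G^n$.

*Proof.* We have $m\lfloor nR\rfloor\le\lfloor mnR\rfloor$, and the beliefs in each block are unchanged. For any one block, $L$ together with the common messages of the other blocks is a disclosure. ∎

## III. Main Results

**Definition 3.** Let $\mathcal Q=\mathcal Q_{W_1W_2|U}$ have finite alphabets. Put $X=\mathcal Q_{U|W_1W_2}$ and $\bar X=\mathbb E[X|W_2]$. Let $J(\mathcal Q)$ be the maximum of $\mathbb E[d_e]$ over best responses of $\mathcal D_1$ to $(W_1,W_2)$ and of $\mathcal D_2$ to $W_2$. Let
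$$\nabla=\Big\{a:\ a_1\ge a_2\ge\dots\ge0,\ \sum_{k\ge1}a_k\le1\Big\},\qquad a_0=1-\sum_{k\ge1}a_k.$$
Given $W_2$, draw independent copies $X^{(1)},X^{(2)},\dots$ of $X$. The *line-up belief* with weights $a\in\nabla$ is
$$X^a=a_0\bar X+\sum_{k\ge1}a_kX^{(k)}.$$
We define
$$G(\mathcal Q)=\max_{b\in\mathcal B}\ \sup_{a\in\nabla}\ \mathbb E\big[f_b^+(X^a)-f_b^-(\bar X)\big],$$
$$D_c^\star(R)=\inf\{J(\mathcal Q):\ I(U;W_1,W_2)\le R,\ G(\mathcal Q)<c\}.$$

Note that the weights $a$ may not depend on $W_2$.

**Theorem 1.** For every game and all $c,R_1,R_2>0$,
$$\forall n,\quad D_c^n(R_1,R_2)\ge D_c^\star(R_1+R_2),\qquad\qquad \limsup_{n\to\infty}D_c^n(R_1,R_2)\le D_c^\star(R_2).$$
In particular, $D_c^n\to D_c^\star(R_2)$ if $R_2\ge H(U)$. The same limit holds for every $R_2>0$ if the private alphabet has instead $K_n$ elements, where $K_n\to\infty$ and $\log K_n=o(n)$.

The next result determines how much private rate can replace common rate when $\mathcal D_2$ is to keep its prior.

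**Definition 4.** A *private description* is a channel $\mathcal Q_{W|U}$ with at least two outputs, all of probability $p_w>0$, whose posteriors $x_w=\mathcal Q_{U|W=w}$ are affinely independent. We identify it with $W_1=W$ and a constant $W_2$.

If $W$ is not a fair bit, let
$$\mathcal R(\mathcal Q)=\{(R_1,R_2):R_2\ge I(U;W)\}.$$
If $W$ is uniform on $\{-1,1\}$, let $\mathcal R(\mathcal Q)$ be the set of pairs that satisfy
$$R_2\ge\tfrac12I(U;U'),\qquad R_1+R_2\ge I(U;W)+\tfrac12I(U;U'|W)\tag{1}$$
for some law of $(U,U',W)$ under which both $(U,W)$ and $(U',-W)$ have law $\mathcal P_U\mathcal Q_{W|U}$.

Examples of private descriptions are $W=U$ and every binary $W$ that is not independent of $U$.

**Theorem 2.** Let $\mathcal Q$ be a private description, and consider rates $R_1>0$, $R_2\ge0$.

1. If $(R_1,R_2)\in\mathcal R(\mathcal Q)$, then $\limsup_nD_c^n(R_1,R_2)\le J(\mathcal Q)$ for every game and every $c>G(\mathcal Q)$.
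2. There is one game, with $J(\mathcal Q)=G(\mathcal Q)=0$, such that for every $(R_1,R_2)\notin\mathcal R(\mathcal Q)$ some $c>0$ satisfies $D_c^n(R_1,R_2)\ge c$ for all $n$.

**Remark 1.** We claim no cardinality bound in Definition 3. Nor do we determine the limit of $D_c^n$ for an arbitrary fixed game at all rate pairs.

## IV. Converse Proofs

### A. Converse of Theorem 1

Given $\sigma$, let $\mathcal Q^\sigma$ be the channel from $U=U_T$ to $W_1=M_1$, $W_2=(M_2,T)$. As in [1, Sec. IV], best responses decompose over letters, so $J(\mathcal Q^\sigma)=J^n(\sigma)$. Since the source is i.i.d.,
$$nI(U;W_1,W_2)\le I(U^n;M_1,M_2)\le n(R_1+R_2).$$

Fix $a\in\nabla$. Decoder $\mathcal D_1$ draws decoys $L_1,L_2,\dots$ independently from $\mathcal P_{M_1|M_2}$, and an independent position $\Theta$ with $\mathbb P(\Theta=k)=a_k$ for $k\ge0$. If $\Theta\ge1$, it replaces $L_\Theta$ by $M_1$. It then discloses $L=(L_k)_{k\ge1}$.

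Given $(M_2,\Theta)$, the list is i.i.d. with law $\mathcal P_{M_1|M_2}$. Hence $\Theta$ is independent of $(M_2,L)$, and
$$\mathcal P_{M_1|M_2L}=a_0\mathcal P_{M_1|M_2}+\sum_{k\ge1}a_k\delta_{L_k}.$$
Therefore $\mathbb E[X_T|M_2,L,T]$ has the law of $X^a$ under $\mathcal Q^\sigma$. This gives $G(\mathcal Q^\sigma)\le G^n(\sigma)$ and proves the lower bound.

With $K_n$ private messages, the bound reads $D_c^\star(R_2+\frac1n\log K_n)$. It remains to show that $D_c^\star$ is continuous on $(0,\infty)$. It is convex, because $J$ and $I$ are affine and $G$ is convex under time sharing recorded in $W_2$.

It is also finite. The beliefs at which $\mathcal D_2$ has a unique best response contain a dense open set. So $\mathcal P_U$ can be split publicly into two such beliefs arbitrarily close to it. With $W_1$ constant, this has $G=0$ and arbitrarily small rate. Continuity follows. ∎

### B. Converse of Theorem 2

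**1) The game.** The following lemma is proved in Appendix A.

**Lemma 2.**

(i) Let $-1<\mu<0$, let $\epsilon_1,\epsilon_2,\dots$ be i.i.d. signs of mean $\mu$, and put $\epsilon^a=a_0\mu+\sum_{k\ge1}a_k\epsilon_k$. There is a continuous piecewise affine $\varphi_\mu:\mathbb R\to\mathbb R$ such that $\varphi_\mu(\mu)=0$, $\mathbb E\varphi_\mu(\epsilon^a)\le0$ for all $a\in\nabla$, and
$$\varphi_\mu\big(\tfrac{y+y'}2\big)=\mu^2-yy'\qquad\text{for }y,y'\in\{\pm1\}.$$

(ii) Let $\varphi_0(z)=(z-\frac12)^+-(-z-\frac12)^+$. The functions $y\mapsto\varphi_0(\alpha\cdot y)$, $\alpha\in\Delta([k])$, span the odd functions on $\{\pm1\}^k$.

Any finite family of continuous piecewise affine functions of a decoder's belief can be realized as expected payoffs at its best responses. To see this, choose nonzero affine forms $\ell_j$ such that all the functions are affine on each closed full-dimensional cell that the $\ell_j$ cut out of $\Delta(\mathcal U)$. Take these cells as actions. Give cell $v$ the expected distortion $-\sum_js_j(v)\ell_j(x)$, where $s_j(v)$ is the sign of $\ell_j$ inside $v$. This is at least $-\sum_j|\ell_j(x)|$, with equality exactly when $x\in v$. The optimal actions at $x$ are therefore the cells containing $x$. As the payoff of action $v$, take the affine function prescribed on $v$.

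By affine independence, there are affine maps $y_w$ equal to $1$ at $x_w$ and to $-1$ at the other posteriors. Put $\mu_w=y_w(\mathcal P_U)=2p_w-1$. We choose stakes whose values $f_b^+=f_b^-$ are

- the functions $\varphi_{\mu_w}\circ y_w$ with $p_w<1/2$, if $W$ is not a fair bit;
- the two functions $\pm\varphi_0\circ y_1$, if $W$ is a fair bit.

We choose $d_e$ as a sum of one term for each decoder, so that
$$J^n(\sigma)=\mathbb E\min_w\|X_T-x_w\|+\mathbb E\|\bar X_T-\mathcal P_U\|.\tag{2}$$
Then $J(\mathcal Q)=0$. Also $G(\mathcal Q)=0$, by Lemma 2(i) in the first case and by the symmetry of $y_1(X^a)$ in the second.

Suppose that, at some rate pair, no $c$ has the stated property. Then there is a sequence of encodings with $J^n\to0$ and $G^n\to0$. By Lemma 1, we may take $n$ even and tending to infinity. We must show that the pair lies in $\mathcal R(\mathcal Q)$.

Let $\hat W_t$ index a posterior nearest to $X_t$. Then
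$$\mathbb E\|X_T-x_{\hat W_T}\|\to0.\tag{3}$$
Since $\mathbb EX_T=\mathcal P_U$, applying $y_w$ gives $\mathbb P(\hat W_T=w)\to p_w$. Thus the law of $(U_T,\hat W_T)$ tends to $\mathcal P_U\mathcal Q_{W|U}$.

**2) Disclosure by couplings.** Fix a stake value $\varphi\circ y_w$ and define the sign vector $Y$ by $Y_t=y_w(x_{\hat W_t})$. A *$k$-coupling* is a conditional law of $(Y^{(1)},\dots,Y^{(k)})$ given $M_2$ whose $k$ marginals all equal $\mathcal P_{Y|M_2}$.

Given a $k$-coupling and $\alpha\in\Delta([k])$, decoder $\mathcal D_1$ can draw $\Theta\sim\alpha$, set $Y^{(\Theta)}=Y$, complete the tuple according to the coupling, and disclose the tuple. As before, $\Theta$ is independent of what $\mathcal D_2$ sees, so the posterior mean of $Y$ is $\sum_i\alpha_iY^{(i)}$. The value of silence tends to zero by (2), and $\varphi$ is Lipschitz. Using (3) and $G^n\to0$, we obtain
$$\mathbb E\,\varphi\Big(\sum_i\alpha_iY_T^{(i)}\Big)\le o(1),\qquad\text{uniformly over couplings and weights.}\tag{4}$$

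**Lemma 3.** Let $Y$ be any random vector in $\{\pm1\}^n$. Put $m_s=\mathbb E[Y_s|Y_{<s}]$ and
$$C_{st}=\mathbb E[Y_t(Y_s-m_s)]=\mathbb E\,\mathrm{Cov}(Y_s,Y_t|Y_{<s}).$$
For $k\ge2$, $\rho\le1$ and $r\in[-\rho,\rho]^n$, there is a coupling of $k$ copies of $Y$ such that, for all $t$,
$$\Big|\mathbb E\prod_{i=1}^kY_t^{(i)}-(\mathbb EY_t)^k-2^{-k}\sum_sr_sC_{st}^k\Big|\le\rho^2.$$

*Proof.* Given $Y$, draw independent signs $\xi_s$ with means $(Y_s-m_s)/2$. For nonempty $S\subseteq[n]$, the product $\xi_S=\prod_{s\in S}\xi_s$ has mean zero, since the $Y_s-m_s$ are martingale differences. Hence $\xi$ is uniform on $\{\pm1\}^n$.

Take $k$ independent copies of $(Y,\xi)$ and reweight their law by the density $\prod_s\big(1+r_s\prod_i\xi_s^{(i)}\big)$. Integrating this density over any one copy gives $1$, so all marginals are preserved. Expanding it gives
$$\mathbb E\prod_iY_t^{(i)}=\sum_{S\subseteq[n]}\Big(\prod_{s\in S}r_s\Big)\big(\mathbb E[Y_t\xi_S]\big)^k.$$
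Here $\mathbb E[Y_t\xi_s]=C_{st}/2$. By Bessel's inequality, the terms with $|S|\ge2$ contribute at most $\rho^2$ in absolute value. ∎

**3) $W$ is not a fair bit.** Fix $w$ with $p_w<1/2$. Apply Lemma 3 conditionally on $M_2$, with $k=2$ and all $r_s=-\rho$. By (2), $\mathbb E[Y_T|M_2,T]\to\mu_w$ in probability. Thus (4) with $\alpha=(\frac12,\frac12)$ gives
$$o(1)\ge\mu_w^2-\mathbb E[Y_T^{(1)}Y_T^{(2)}]\ge\frac\rho4\,\mathbb E[C_{TT}^2]-\rho^2-o(1).$$
As $\rho>0$ is arbitrary, $\mathbb EC_{TT}=\mathbb E[1-m_T^2]\to0$, where now $m_t=\mathbb E[Y_t|M_2,Y_{<t}]$. Hence
$$\tfrac1nH(Y|M_2)=\mathbb E\,h_2\big(\tfrac{1+m_T}2\big)\to0.$$

At most one $w$ has $p_w\ge1/2$, so these vectors $Y$ together determine $\hat W^n$. Therefore $H(\hat W^n|M_2)=o(n)$, and
$$nR_2\ge I(U^n;\hat W^n)-H(\hat W^n|M_2)\ge nI(U_T;\hat W_T)-o(n).$$
This proves $R_2\ge I(U;W)$.

**4) $W$ is a fair bit.** Now $Y=\hat W^n$, and (4) holds for both $\varphi_0$ and $-\varphi_0$. By Lemma 2(ii), for each odd $k$,
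$$\mathbb E\prod_{i=1}^kY_T^{(i)}\to0\qquad\text{uniformly over }k\text{-couplings.}\tag{5}$$
Moreover, $\frac1n\sum_tX_t$ is a conditional expectation of the type of $U^n$, so it tends to $\mathcal P_U$ in mean. With (3), this gives
$$\mathbb E\Big|\frac1n\sum_tY_t\Big|\to0.\tag{6}$$

**Lemma 4.** Suppose that (5) and (6) hold along even $n\to\infty$, and fix $0<\eta<1/5$. There is a variable $Z$ consisting of $M_2$, independent randomness, and at most $\eta n$ coordinates of $Y$ selected by that randomness, with the following property. Some perfect matching $t\leftrightarrow\iota(t)$ of $[n]$, determined by $Z$, satisfies $\mathbb P(Y_T=Y_{\iota(T)})\to0$.

The proof is given in Appendix B. Subadditivity of entropy over the matched pairs yields
$$R_2+\eta\ge\tfrac1nI(U^n;Z)\ge H(U)-\tfrac12H(U_T,U_{\iota(T)}).$$
Since $Y$ is a function of the two messages, it also yields
$$R_1+R_2\ge\tfrac1nI(U^n;Z,M_1)\ge H(U)-\tfrac12H(U_T,U_{\iota(T)}|Y_T).$$

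Because $\iota$ is a bijection, $(U_{\iota(T)},Y_{\iota(T)})$ has the same law as $(U_T,Y_T)$. Every limit law $(U,U',W)$ of $(U_T,U_{\iota(T)},Y_T)$ is therefore admissible in Definition 4. For such a law, the two right-hand sides equal those of (1). The admissible laws form a compact set, so letting $\eta\to0$ completes the proof. ∎

## V. Achievability Proofs

### A. Alternative Formulation

Since $a_k\le1/k$, the set $\nabla$ is compact in $\ell_2$. Conditional independence gives
$$\mathbb E\|X^a-X^{a'}\|_2^2\le\sum_{k\ge1}(a_k-a'_k)^2.\tag{7}$$

**Lemma 5.** Fix $\mathcal Q$, and let $\Lambda$ be the conditional law of $X$ given $W_2$. Consider encodings $\sigma_n$ and nominal beliefs $\tilde X_t$, which are functions of $(M_1,M_2)$, such that:

(a) $\mathbb E\|X_T-\tilde X_T\|\to0$;

(b) the conditional law of $\tilde X_T$ given $(M_2,T)$ converges in distribution to $\Lambda$;

(c) for every Lipschitz function $h$,
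$$\limsup_n\ \sup_L\ \mathbb Eh\big(\mathbb E[\tilde X_T|M_2,L,T]\big)\le\max_{a\in\nabla}\mathbb Eh(X^a).$$

Then $\limsup J^n(\sigma_n)\le J(\mathcal Q)$ and $\limsup G^n(\sigma_n)\le G(\mathcal Q)$.

*Proof.* By (a), properties (b) and (c) also hold for $X_T$. For a law $\lambda$ on $\Delta(\mathcal U)$ with mean $\bar\lambda$, put
$$\Psi(\lambda)=\max_{v_2\in V_2^\star(\bar\lambda)}\int\max_{v_1\in V_1^\star(x)}\sum_ux(u)d_e(u,v_1,v_2)\,\lambda(dx).$$
Then $J(\mathcal Q)=\mathbb E\Psi(\Lambda)$, and likewise for $J^n$. The correspondences $V_i^\star$ have closed graphs, so $\Psi$, $f_b^+$ and $-f_b^-$ are bounded and upper semicontinuous. By (b), we obtain the claim for $J^n$, and also $\liminf\mathbb Ef_b^-(\bar X_T)\ge\mathbb Ef_b^-(\bar X)$.

Take Lipschitz functions $h_j\downarrow f_b^+$. By (7), the maps $a\mapsto\mathbb Eh_j(X^a)$ form a decreasing sequence of continuous functions on a compact set. Their maxima therefore decrease to $\sup_a\mathbb Ef_b^+(X^a)$. Applying (c) to each $h_j$ proves the claim for $G^n$. ∎

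### B. Achievability Scheme

**1) Codebook generation.** Both schemes start from a law $\mathsf Q$ of a triple $(A,B,\tilde U^n)$. Draw $A(m_2)$ independently for $m_2\in[N_2]$, where $N_2=2^{\lfloor nR_2\rfloor}$. For $m_1\in[N_1]$, draw $B(m_1,m_2)$ independently from $\mathsf Q_{B|A=A(m_2)}$.

Choose $(M_1,M_2)$ uniformly and generate $\tilde U^n$ from the selected codewords through $\mathsf Q_{\tilde U^n|AB}$. For a fixed codebook, let $\tilde{\mathcal P}$ be the law of $\tilde U^n$, and let $\tilde X_t$ be the law of $\tilde U_t$ given the messages. Jensen's inequality over the unselected codewords gives
$$\mathbb E\,D(\tilde{\mathcal P}\|\mathcal P_U^n)\le\mathbb E_{\mathsf Q}\log\left[\frac{\mathsf Q(\tilde U^n|A,B)}{N_1N_2\,\mathcal P_U^n(\tilde U^n)}+\frac{\mathsf Q(\tilde U^n|A)}{N_2\,\mathcal P_U^n(\tilde U^n)}+\frac{\mathsf Q(\tilde U^n)}{\mathcal P_U^n(\tilde U^n)}\right].\tag{8}$$
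Each ratio is at most $(\min_u\mathcal P_U(u))^{-n}$. So (8) is $o(n)$ whenever the three *exponents*, meaning the logarithms of the ratios divided by $n$, are asymptotically nonpositive in probability.

**2) Encoding and control of beliefs.** Marton's inequality [14] states that any law $\tilde{\mathcal P}$ can be coupled with a product law $\mathcal P_U^n$ so that
$$\mathbb P(U_T\ne\tilde U_T)\le\sqrt{D(\tilde{\mathcal P}\|\mathcal P_U^n)/n}.$$
Glue this coupling to the law of $(\tilde U^n,M_1,M_2)$, and let $\sigma$ be the conditional law of the messages given $U^n$. The messages remain uniform, and
$$\mathbb E\|X_T-\tilde X_T\|\le2\,\mathbb P(U_T\ne\tilde U_T).$$
Hence (a) holds on average over the codebook whenever (8) is $o(n)$.

**3) List codes.** Suppose that $I(U;W_1,W_2)\le R_2$. Let $(A,B,\tilde U^n)=(W_2^n,W_1^n,\tilde U^n)$ be i.i.d. according to $\mathcal P_U\mathcal Q$. Let $N_1=K\to\infty$ so slowly that $K$ private messages are available and $|\mathcal W_1|^K=o(n)$. By the law of large numbers, the exponents are asymptotically at most $I(U;W_1,W_2)-R_2$, $I(U;W_2)-R_2$ and $0$.

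Let $\delta(m_2)$ be the $\ell_1$ distance between the joint type of $(A(m_2),B(1,m_2),\dots,B(K,m_2))$ and its expectation. By Cauchy–Schwarz,
$$\mathbb E\delta(M_2)\le\sqrt{|\mathcal W_2||\mathcal W_1|^K/n}\to0.$$
Fix codebooks for which (a) holds and $\mathbb E\delta(M_2)\to0$. Since $K\to\infty$, the law of large numbers gives (b).

Any disclosure produces a posterior $\alpha\in\Delta([K])$ on $M_1$, and this posterior is the same for all letters. Simultaneously for every $\alpha$,
$$\frac1n\sum_th\Big(\sum_k\alpha_k\tilde X_t(k,m_2)\Big)\le\mathbb Eh\Big(\sum_k\alpha_kX^{(k)}\Big)+\|h\|_\infty\,\delta(m_2).$$
After sorting $\alpha$, the belief on the right is a line-up belief. This proves (c).

**4) Pair codes.** Let $W$ be a fair bit and let $(U,U',W)$ satisfy (1). Take $n$ even, since leaving one letter undescribed changes $J^n$ and $G^n$ by $O(1/n)$. Set $N_1=2^{\lfloor nR_1\rfloor}$.

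Let $A$ be a uniform permutation of $[n]$, and let $B$ be independent and uniform on $\{\pm1\}^{n/2}$. Given $(A,B)$, the pairs $(\tilde U_{A(2i-1)},\tilde U_{A(2i)})$ are independent, each with the law of $(U,U')$ given $W=B_i$. The first two exponents tend to
$$H(U)-\tfrac12H(U,U'|W)-R_1-R_2\qquad\text{and}\qquad H(U)-\tfrac12H(U,U')-R_2,$$
which are nonpositive by (1). For the third, exchangeability bounds $\mathsf Q(u^n)$ by the inverse size of the type class of $u^n$. The type of $\tilde U^n$ tends to $\mathcal P_U$, so this exponent is asymptotically nonpositive too.

For each $(m_2,i)$, the fraction of indices $m_1$ with $B_i(m_1,m_2)=1$ deviates from $1/2$ by at most $N_1^{-1/2}$ in mean. We can therefore fix codebooks satisfying (a) and (b).

The nominal beliefs on pair $i$ are $x_{B_i}$ and $x_{-B_i}$, whose average is $\mathcal P_U$. The pairing is known from $M_2$. After any disclosure, the two nominal posteriors are thus $\mathcal P_U\pm s(x_1-\mathcal P_U)$ for some $s\in[-1,1]$. The average of $h$ over them equals $\mathbb Eh(X^a)$ with $a=(|s|,0,\dots)$. This proves (c).

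**5) Conclusion.** If $G(\mathcal Q)<c$, Lemma 5 shows that these codes deter disclosure for large $n$, with distortion at most $J(\mathcal Q)+o(1)$. List codes complete Theorem 1 and the first case of Theorem 2. Pair codes complete the second case. ∎

### C. Special Cases

**1) A trading game.** Let $U$ be uniform on $\{\pm1\}$, with $\mathcal V_1=\{\pm1\}$, $\mathcal V_2=\{-1,0,1\}$ and
$$d_1=\mathbb 1\{v_1\ne u\},\qquad d_2=\tfrac12|v_2|-uv_2,\qquad d_e=d_1+|v_2|.$$
Decoder $\mathcal D_2$ sells, holds or buys. The encoder wants it to hold while $\mathcal D_1$ learns $U$. Let $\mathcal B=\{b,-b\}$ with $b=|v_2|u-v_2/2$, so that $\mathcal D_1$ receives or delivers one unit at the price of each trade.

As a function of the posterior mean $z$, the value of $b$ is $\varphi_0(z)$. Its concave envelope on $[-1,1]$ equals $(z+\frac12)/3$ for $z\ge-\frac12$. Every one-letter encoding with zero distortion therefore has gain $1/6$, whatever the rates.

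Block coding removes this gain. For $R_1>0$, we have $D_c^n\to0$ for every $c>0$ if and only if
$$R_2\ge\tfrac12\qquad\text{and}\qquad R_1+R_2\ge1.$$
Sufficiency is Theorem 2 with $W=U$, which forces $U'=-U$. For necessity, $J^n\to0$ implies (3) and a vanishing value of silence. These are the only consequences of (2) used in the fair-bit converse.

**2) Lossy binary descriptions.** Let $W$ be a fair bit $U$ observed with symmetric error probability $D<1/2$. Then $I(U;U')=1-h_2(\mathbb P(U=U'))$, and $\mathbb P(U=U')$ ranges over $[0,2D]$. The least common rate in $\mathcal R(\mathcal Q)$ is
$$\tfrac12\big(1-h_2(\min\{2D,\tfrac12\})\big).$$
At the least sum rate $1-h_2(D)$, the variables $U$ and $U'$ must be independent given $W$. The required common rate then becomes $\frac12\big(1-h_2(2D(1-D))\big)$.

## Appendix A: Proof of Lemma 2

(i) Let $F=\{-1,\mu,0,1\}$ and $\Phi(a)=\mathbb E\,\mathrm{dist}(\epsilon^a,F)$. As in (7), $\Phi$ is continuous on $\nabla$.

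The support of $\epsilon^a$ consists of all points $a_0\mu+\sum_k\pm a_k$. Its minimum is $a_0\mu-(1-a_0)\in[-1,\mu]$, so $\Phi(a)=0$ forces $a_0\in\{0,1\}$. If $a_0=0$, the support is symmetric, hence contained in $\{-1,0,1\}$, and it contains every $1-2a_k$. The zeros of $\Phi$ are therefore
$$\mathcal Z=\big\{0,\ (1,0,\dots),\ (\tfrac12,\tfrac12,0,\dots)\big\}.$$

Let $a^*\in\mathcal Z$, $r=\|a-a^*\|_2$, and $\zeta=\epsilon^a-\epsilon^{a^*}=\sum_{k\ge1}(a_k-a_k^*)(\epsilon_k-\mu)$. Then $\mathbb E\zeta^2=(1-\mu^2)r^2$ and $\mathbb E\zeta^4\le7r^4$. Hölder's inequality gives $\mathbb E|\zeta|\ge\kappa r$ for some $\kappa=\kappa(\mu)>0$.

If $g$ is half the smallest gap in $F$, then $\mathrm{dist}(\epsilon^a,F)\ge|\zeta|-\zeta^2/g$. Hence $\Phi(a)\ge\kappa r-r^2/g$. Together with compactness, this gives $\Phi(a)\ge\kappa'\,\mathrm{dist}_2(a,\mathcal Z)$ on all of $\nabla$, for some $\kappa'>0$.

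Let $\chi$ be continuous and piecewise affine, with $\chi(\pm1)=\mu^2-1$, $\chi(0)=\mu^2+1$ and $\chi(\mu)=0$. At the three points of $\mathcal Z$, $\mathbb E\chi(\epsilon^a)$ equals $0$, $\mu^2-1$ and $0$. Hence $\mathbb E\chi(\epsilon^a)\le\mathrm{Lip}(\chi)\,\mathrm{dist}_2(a,\mathcal Z)$. The function
$$\varphi_\mu=\chi-\frac{\mathrm{Lip}(\chi)}{\kappa'}\,\mathrm{dist}(\cdot,F)$$
has the required properties.

(ii) Let an odd function $\nu$ be orthogonal to all the given functions. Then $\sum_y\nu(y)(\alpha\cdot y-\frac12)^+=0$ on $\Delta([k])$. For nonconstant $y$, the hyperplane $\alpha\cdot y=\frac12$ crosses the interior of the simplex. These hyperplanes are distinct, because the vectors $y-\frac12\mathbf 1$, with entries $\frac12$ and $-\frac32$, are pairwise nonproportional.

The sum has no kink across any of them, so $\nu(y)=0$ for nonconstant $y$. The remaining term gives $\nu(\mathbf 1)=0$, and hence $\nu=0$. ∎

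## Appendix B: Proof of Lemma 4

**1) Pinning.** Fix $0<\eta'<\eta$, and put $N=\lceil\eta n\rceil$ and $N'=\lceil\eta'n\rceil$. Independently of everything else, draw a uniform permutation $\omega$ of $[n]$ and uniform indices $j\in\{0,\dots,N-1\}$ and $i\in\{0,\dots,N'-1\}$. Let
$$\mathcal F_l=(M_2,\omega,Y_{\omega(1)},\dots,Y_{\omega(l)}),\qquad Z=(j,\mathcal F_j),\qquad s=\omega(j+i+1).$$

Let $m^l$ and $\Sigma^l$ be the conditional mean and covariance matrix of $Y$ given $\mathcal F_l$, and put $\Sigma=\Sigma^j$. Given $M_2$, $j$, and the first $j$ positions and values, $s$ is uniform on the remaining positions. In particular, the law of $(\Sigma,s)$ does not depend on $\eta'$.

Apply Lemma 3 conditionally on $Z$, in the order $\omega$. Its coefficients in row $s$ are $C_{st}=\mathbb E[\Sigma^{j+i}_{st}|Z,i]$.

The numbers $e_l=\frac1n\mathbb E\|m^l\|_2^2$ are nondecreasing and lie in $[0,1]$. Revealing a binary coordinate $s'$ of positive variance changes $m_t^l$ by a variable with conditional second moment $(\Sigma^l_{s't})^2/\Sigma^l_{s's'}$. Since $\Sigma^l_{s's'}\le1$,
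$$\mathbb E\sum_t(\Sigma^l_{\omega(l+1),t})^2\le n(e_{l+1}-e_l).$$
Averaging over $j$ and using Jensen's inequality, we get
$$\mathbb E\sum_t\Sigma_{st}^2\le1/\eta,\qquad\mathbb E\sum_tC_{st}^2\le1/\eta.\tag{9}$$

Moreover, $\Sigma_{st}-C_{st}=\mathbb E[Y_t(m_s^{j+i}-m_s^j)|Z,i]$. For large $n$, at least $n/2$ positions remain after step $j+i$, and $s$ is uniform among them. Hence
$$\mathbb E\max_t|\Sigma_{st}-C_{st}|^2\le2\,\mathbb E[e_{j+i}-e_j]\le2N'/N.\tag{10}$$

**2) Symmetry of a typical row.** Fix an odd $k\ge3$. In Lemma 3, take $r_{s'}=\rho\,\mathrm{sign}\sum_tC_{s't}^k$ at the positions $s'=\omega(j+1),\dots,\omega(j+N')$, and zero elsewhere. Compare this with copies that are independent given $Z$. After averaging over $Z$ given $M_2$, both are $k$-couplings. So (5) gives
$$2^{-k}\rho\,\frac{N'}n\,\mathbb E\Big|\sum_tC_{st}^k\Big|\le\rho^2+o(1).$$
As $\rho$ is arbitrary, $\mathbb E|\sum_tC_{st}^k|\to0$.

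Let $\psi$ be an odd Lipschitz function on $[-1,1]$ that vanishes near zero. Apply the Weierstrass theorem to the even function $\psi(z)/z^3$. It shows that, for any $\varepsilon>0$, $\psi$ is within $\varepsilon z^2$ of an odd polynomial with no linear term. By (9), $\mathbb E|\sum_t\psi(C_{st})|\to0$.

For a constant $K_\psi$, we also have
$$\sum_t|\psi(\Sigma_{st})-\psi(C_{st})|\le K_\psi\max_t|\Sigma_{st}-C_{st}|\sum_t(\Sigma_{st}^2+C_{st}^2).$$
By (9) and (10), the right-hand side vanishes in probability as $n\to\infty$ and then $\eta'\to0$. Since the law of $(\Sigma,s)$ does not depend on $\eta'$,
$$\sum_t\psi(\Sigma_{st})\to0\qquad\text{in probability.}\tag{11}$$

**3) Balanced clusters.** Define the pseudometric
$$\varrho(s,t)=\min\{\mathbb P(Y_s\ne Y_t|Z),\ \mathbb P(Y_s=Y_t|Z)\}.$$
We have $\Sigma_{ss}\mp\Sigma_{st}=2\,\mathbb E[(1-m_s^jY_s)\mathbb 1\{Y_s\ne\pm Y_t\}|Z]$, and therefore
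$$\Sigma_{ss}\,\varrho(s,t)\le\Sigma_{ss}-|\Sigma_{st}|\le4\varrho(s,t).\tag{12}$$

Fix $\gamma\in(0,1)$, and call a position $t$ *free* if $\Sigma_{tt}\ge\gamma$. Revealed positions are not free. Put $\delta_l=(\gamma/16)^l$ and $l_0=\lceil4/(\gamma^3\eta)\rceil$.

If $s$ is free and $\varrho(s,t)\le\delta_1$, then $|\Sigma_{st}|\ge\gamma/2$. By (9), the expected number of such $t$ is at most $4/(\gamma^2\eta)$. So for each $n$ there is $l\le l_0$ such that the following event has probability at most $\gamma$: position $s$ is free and some $t$ satisfies $\delta_{l+1}<\varrho(s,t)\le\delta_l$.

Consider a free $s$ outside this event, and its ball $\mathcal N_s=\{t:\varrho(s,t)\le\delta_{l+1}\}$. By (12),
$$|\Sigma_{st}|\ge\Sigma_{ss}-\gamma\delta_l/4\quad(t\in\mathcal N_s),\qquad\quad|\Sigma_{st}|\le\Sigma_{ss}-\gamma\delta_l\quad(t\notin\mathcal N_s).$$

Take the odd ramp functions that rise from $0$ to $1$ between consecutive positive multiples of $\gamma\delta_{l_0}/4$ in $[0,1]$. They form a finite family independent of $n$, and one of them separates the two ranges above. For that ramp, $\sum_t\psi(\Sigma_{st})$ is an integer: the number of $t\in\mathcal N_s$ with $Y_t$ close to $Y_s$, minus the number with $Y_t$ close to $-Y_s$. By (11), it is nonzero with probability $o(1)$.

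Call a free position *good* if it has this gap and these two numbers are equal. The expected number of free positions that are not good is at most $(\gamma+o(1))n$.

**4) The matching.** Since $3\delta_{l+1}\le\delta_l$, the balls around good positions are equal or disjoint. Within each ball, match the two kinds of positions. Every resulting pair satisfies $\mathbb P(Y_t=Y_{t'}|Z)\le2\delta_{l+1}\le\gamma$.

At a position $t$ that is not free, $Y_t$ differs from $\mathrm{sign}(m_t^j)$ with conditional probability at most $\gamma/2$. By (6), the sum of these signs over the unmatched non-free positions has expected absolute value $O(\gamma n)+o(n)$. Match opposite signs among them as far as possible, and match all remaining positions arbitrarily. Then
$$\mathbb P(Y_T=Y_{\iota(T)})\le O(\gamma)+o(1),$$
with an absolute implied constant. Since $Z$ does not depend on $\gamma$, letting $\gamma\to0$ sufficiently slowly proves the lemma. ∎
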